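# A Short Proof of Recursive Feasibility and Asymptotic Stability for Infinitesimal-Horizon Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper gives a short, self-contained proof of the main theorem of Olucak, de Oliveira, and Cunis on infinitesimal-horizon model predictive control (MPC). The setting is theirs: the input set is compact, the stage cost is continuous and positive definite, and a $C^1$ positive definite terminal cost satisfies a stabilizing terminal condition on a compact, regular sublevel set of a $C^1$ function. The theorem provides a comparison function for which the MPC problem is solvable on that set, and for which every selection of minimizers yields complete Krasovskii solutions and an asymptotically stable origin. We obtain the comparison function from one formula, the solutions from Euler polygons, and both stability and convergence from one estimate. Neither the viability theorem nor Barbalat's lemma is invoked.

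**Index Terms**—Nonlinear predictive control, control barrier functions, discontinuous feedback, Lyapunov stability.

## I. Introduction

Model predictive control (MPC) [1] stabilizes a constrained system by repeatedly solving an optimal control problem. Its guarantees commonly rest on a terminal cost and a terminal set [2]. Olucak, de Oliveira, and Cunis [3] showed that these guarantees survive when the prediction horizon shrinks to zero. Their *infinitesimal-horizon* MPC ($\partial$MPC) optimizes over a single input vector, subject to a control barrier function (CBF) constraint. The minimizer need not be unique or continuous in the state, so even the existence of closed-loop trajectories requires an argument. The goal of this work is an elementary proof of their main result, [3, Theorem 1], in full generality.

The first task in such a proof is to turn a tangency condition on the boundary of a compact set into a CBF inequality on the whole set. That this is possible goes back to Ames et al. [4, Proposition 3]. Later work treats locally Lipschitz comparison functions under additional smoothness [5] and unbounded sets [6]. The construction in [3] maximizes over level sets, studies the limit at the boundary, passes to a monotone envelope, and smooths that envelope by an integral.

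The second task is to analyze a discontinuous closed loop. In [3], the barrier and Lyapunov inequalities are both transferred to the Krasovskii regularization. Existence then follows from the viability theorem for upper semicontinuous differential inclusions (see [7]), and convergence from Barbalat's lemma (see [8]). A robust variant of $\partial$MPC for input-affine systems has a brief analysis in [9]. However, that analysis takes the barrier inequality and the closed-loop solution as given, so it does not replace these steps.

In summary, the only complete proof known to us combines a multistage construction with a substantial theorem of set-valued analysis. Both can be avoided. Under the hypotheses of [3], which are recalled in Theorem 1, this paper contributes the following.

*a) Explicit comparison function:* One formula gives a function with all the required properties.

*b) Direct existence proof:* Closed-loop solutions are limits of Euler polygons. The CBF constraint is used on the boundary only and is never transferred to the regularization.

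*c) A single decay estimate:* One inequality shows that the origin is an equilibrium, is stable, and attracts all solutions uniformly.

The techniques behind b) and c) are classical. The polygons follow the extremal aiming rule of Krasovskii and Subbotin [10], in the form called *proximal aiming* by Clarke, Ledyaev, Stern, and Wolenski [11, Ch. 4]. The passage to the limit is the usual one for differential inclusions [12], and c) is Lyapunov's argument away from the origin [8]. The attainment of the minimum, the continuation of solutions, and the half-space argument in Lemma 3 follow the corresponding steps of [3]. We know of no earlier source for the formula in a). Every step is proved below; beyond elementary real analysis, only the Arzelà–Ascoli theorem is needed.

Section II fixes the setting. Section III states and proves the theorem and compares the two proofs, and Section IV concludes.

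## II. Problem Statement

The plant is

$$\dot x(t)=f(x(t),u(t)),\qquad u(t)\in\mathcal U, \tag{1}$$

where $\mathcal U\subset\mathbb R^m$ is compact and $f:\mathbb R^n\times\mathcal U\to\mathbb R^n$ is continuous. The state constraint set $\mathcal X\subseteq\mathbb R^n$ is closed. The stage cost $L:\mathcal X\times\mathcal U\to\mathbb R_{\ge0}$ is continuous, with $L(x,u)>0$ whenever $x\neq0$. All of this is implied by the standing assumptions of [3].

We write $B_\varepsilon(x)$ for the open Euclidean ball. A function $\alpha:\mathbb R\to\mathbb R$ is of *extended class* $\mathcal K$ if it is continuous, is strictly increasing, and vanishes at zero.

### A. Closed-Loop Solutions

As in [3], solutions are understood in the sense of Krasovskii (see [13]). For a bounded map $F:\mathcal D\to\mathbb R^n$ on a set $\mathcal D\subseteq\mathbb R^n$, put

$$\mathscr K[F](x):=\bigcap_{\varepsilon>0}\overline{\operatorname{co}}\,F\bigl(B_\varepsilon(x)\cap\mathcal D\bigr).$$

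Suppose that $F=f(\cdot,\mu(\cdot))$ for a feedback $\mu:\mathcal D\to\mathcal U$, which need not be measurable. A *closed-loop solution* under $\mu$ is a locally absolutely continuous, $\mathcal D$-valued function $\mathbf x$, defined on an interval that starts at $t_0$, such that

$$\dot{\mathbf x}(t)\in\mathscr K[F](\mathbf x(t))\quad\text{for almost all }t. \tag{2}$$

It is *maximal* if it has no proper extension, and *complete* if it is defined on $[t_0,\infty)$.

### B. Stabilizing Terminal Condition

The tangent cone $\mathcal T_x\Omega$ at $x\in\Omega$ consists of all limits of quotients $(x_k-x)/\tau_k$, where $x_k\in\Omega$, $x_k\to x$, $\tau_k>0$, and $\tau_k\to0$.

**Definition 1** ([3]). Let $\Omega\subseteq\mathcal X$ contain the origin in its interior, and let $P:\Omega\to\mathbb R$ be differentiable. The *stabilizing terminal condition* holds for $(P,\Omega)$ if some continuous $\kappa:\Omega\to\mathcal U$ satisfies, at every $x\in\Omega$,

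$$L(x,\kappa(x))+\langle\nabla P(x),f(x,\kappa(x))\rangle\le0, \tag{3a}$$

$$f(x,\kappa(x))\in\mathcal T_x\Omega. \tag{3b}$$

## III. Methodology

Given functions $\hat V$ and $\hat h$ and an extended class $\mathcal K$ function $\alpha$, the $\partial$MPC problem at the state $x$ is

$$\underset{u\in\mathcal U}{\text{minimize}}\quad L(x,u)+\langle\nabla\hat V(x),f(x,u)\rangle \tag{4a}$$

$$\text{subject to}\quad\langle\nabla\hat h(x),f(x,u)\rangle\le\alpha(-\hat h(x)). \tag{4b}$$

Let $\mathcal S_\partial(x)$ be its set of minimizers. We prove the following statement, which is [3, Theorem 1].

**Theorem 1.** *Suppose that*

- *$\hat h:\mathbb R^n\to\mathbb R$ is $C^1$, its gradient does not vanish on $\{\hat h=0\}$, and $\hat{\mathcal R}:=\{\hat h\le0\}$ is compact;*
- *$\hat V$ is $C^1$ and positive definite on a neighbourhood of $\hat{\mathcal R}$;*
- *the stabilizing terminal condition holds for $(\hat V,\hat{\mathcal R})$.*

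*Then $\alpha$ can be chosen of extended class $\mathcal K$ so that:*

1. *Problem (4) is feasible and has a minimizer at every $x\in\hat{\mathcal R}$.*

*With this $\alpha$, every feedback $\kappa_\partial:\hat{\mathcal R}\to\mathcal U$ with $\kappa_\partial(x)\in\mathcal S_\partial(x)$ for all $x$ has two further properties:*

2. *For all $t_0\ge0$ and $x_0\in\hat{\mathcal R}$, there is a closed-loop solution with $\mathbf x(t_0)=x_0$. Every maximal solution is complete and remains in $\hat{\mathcal R}$.*
3. *The origin is Lyapunov stable, and every maximal solution tends to it as $t\to\infty$.*

Closed-loop solutions are $\hat{\mathcal R}$-valued by definition, so the substance of claim 2 is existence and completeness. Together with claim 1, this is recursive feasibility.

The next three subsections prove one claim each. Throughout, the hypotheses of Theorem 1 are in force, $\kappa$ is the feedback of Definition 1, and $M>0$ is a bound for $\|f\|$ on $\hat{\mathcal R}\times\mathcal U$.

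### A. Infinitesimal-Horizon MPC

We choose $\alpha$ so that $\kappa$ satisfies the CBF constraint. For $x\in\hat{\mathcal R}$ and $s\in\mathbb R$, define

$$\psi(x):=\max\bigl\{0,\langle\nabla\hat h(x),f(x,\kappa(x))\rangle\bigr\},\qquad q(s,x):=\frac{2s\,\psi(x)}{|s|+|\hat h(x)|},$$

with $q:=0$ where the denominator vanishes.

**Lemma 1.** *The function*

$$\alpha(s):=s+\max_{x\in\hat{\mathcal R}}q(s,x) \tag{5}$$

*is of extended class $\mathcal K$, and $u=\kappa(x)$ satisfies (4b) at every $x\in\hat{\mathcal R}$.*

*Proof.* If $\hat h(x)=0$, every tangent vector $v=\lim(x_k-x)/\tau_k$ to $\hat{\mathcal R}$ has $\langle\nabla\hat h(x),v\rangle=\lim\hat h(x_k)/\tau_k\le0$. Thus $\psi(x)=0$ by (3b). Since $\psi$ is continuous and $|q(s,x)|\le2\psi(x)$, the function $q$ is continuous even where its denominator vanishes. Its maximum over the compact set $\hat{\mathcal R}$ is therefore continuous in $s$.

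Each $q(\cdot,x)$ is nondecreasing and vanishes at zero, so $\alpha$ is strictly increasing with $\alpha(0)=0$. Finally, $\alpha(-\hat h(x))\ge q(|\hat h(x)|,x)=\psi(x)$. ∎

*Proof of claim 1.* Take $\alpha$ from (5). The feasible set of (4) is closed in the compact set $\mathcal U$ and contains $\kappa(x)$. The continuous objective attains its minimum there. ∎

Now fix a selection $\kappa_\partial$ and write $F:=f(\cdot,\kappa_\partial(\cdot))$, so that $\|F\|\le M$. The input $\kappa_\partial(y)$ satisfies (4b). Its cost is at most that of $\kappa(y)$, which is nonpositive by (3a). Hence

$$\langle\nabla\hat h(y),F(y)\rangle\le0\qquad\text{if }\hat h(y)=0, \tag{6}$$

$$\langle\nabla\hat V(y),F(y)\rangle\le-L(y,\kappa_\partial(y))\qquad\text{if }y\in\hat{\mathcal R}. \tag{7}$$

Nothing else about the optimization problem is needed.

### B. Recursive Feasibility

Claim 2 follows from (6). We run Euler's method, evaluating $F$ at a nearest point of $\hat{\mathcal R}$.

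**Lemma 2.** *From every $x_0\in\hat{\mathcal R}$ there starts a complete closed-loop solution. Every maximal solution is complete.*

*Proof.* The system is autonomous, so take $t_0=0$. For each $z\in\mathbb R^n$, choose a nearest point $\pi(z)\in\hat{\mathcal R}$, and let $d(z):=\|z-\pi(z)\|$.

*(i) One step.* Let $y=\pi(z)$ and $v=F(y)-\eta\nabla\hat h(y)$ with $\eta>0$. Either $\hat h(y)<0$, or $\langle\nabla\hat h(y),v\rangle<0$ by (6) and $\nabla\hat h(y)\ne0$. In both cases $y+\tau v\in\hat{\mathcal R}$ for small $\tau>0$. Since $y$ is nearest to $z$, this forces $\langle z-y,v\rangle\le0$. Letting $\eta\to0$ gives $\langle z-y,F(y)\rangle\le0$. Thus, for all $\tau\ge0$,

$$d\bigl(z+\tau F(y)\bigr)^2\le\|z-y+\tau F(y)\|^2\le d(z)^2+M^2\tau^2. \tag{8}$$

*(ii) Polygons.* For $\delta>0$, let $\mathbf z_\delta$ start at $x_0$ and move on each interval $[k\delta,(k+1)\delta]$ with the constant velocity $F(\pi(\mathbf z_\delta(k\delta)))$. Summing (8) gives $d(\mathbf z_\delta(t))^2\le M^2\delta t$. Consequently, away from the corners,

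$$\dot{\mathbf z}_\delta(t)=F(y)\quad\text{for some }y\in\hat{\mathcal R}\text{ with }\|y-\mathbf z_\delta(t)\|\le M\bigl(\sqrt{\delta t}+\delta\bigr). \tag{9}$$

The polygons are $M$-Lipschitz and share their initial point. By the Arzelà–Ascoli theorem, along some sequence $\delta\to0$ they converge, uniformly on compact intervals, to an $M$-Lipschitz function $\mathbf x$ on $[0,\infty)$. Since $d(\mathbf x(t))=0$, this function is $\hat{\mathcal R}$-valued.

*(iii) The limit is a solution.* Let $\mathbf x$ be differentiable at $t$, as it is almost everywhere. Fix $\varepsilon>0$ and $0<\tau<\varepsilon/M$. On $[t,t+\tau]$, the function $\mathbf x$ stays within distance $M\tau<\varepsilon$ of $\mathbf x(t)$. By (9), for all small $\delta$ in the sequence, the velocities of $\mathbf z_\delta$ on this interval lie in $F(B_\varepsilon(\mathbf x(t))\cap\hat{\mathcal R})$. Averaging them gives

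$$\frac{\mathbf z_\delta(t+\tau)-\mathbf z_\delta(t)}{\tau}\in\overline{\operatorname{co}}\,F\bigl(B_\varepsilon(\mathbf x(t))\cap\hat{\mathcal R}\bigr).$$

Letting $\delta\to0$ and then $\tau\to0$ shows that $\dot{\mathbf x}(t)$ lies in the same closed set. As $\varepsilon$ was arbitrary, (2) holds.

*(iv) Continuation.* Every closed-loop solution is $M$-Lipschitz. If its interval has a finite right endpoint, it therefore has a limit in $\hat{\mathcal R}$ there. Appending a solution that starts at this limit extends it, so it is not maximal. ∎

### C. Asymptotic Stability

It remains to prove claim 3. By (7), $\hat V$ decreases at a uniform rate above any positive level.

**Lemma 3.** *For every $c>0$ there is $w>0$ such that every closed-loop solution satisfies*

$$\hat V(\mathbf x(t))\le\max\bigl\{c,\ \hat V(\mathbf x(t_0))-w(t-t_0)\bigr\} \tag{10}$$

*on its interval of definition.*

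*Proof.* By compactness, there is $w>0$ with $L\ge2w$ on $\{y\in\hat{\mathcal R}\mid\hat V(y)\ge c\}\times\mathcal U$. Let $x\in\hat{\mathcal R}$ with $\hat V(x)>c$. For all $y\in\hat{\mathcal R}$ close enough to $x$, inequality (7) gives

$$\langle\nabla\hat V(x),F(y)\rangle\le-2w+M\|\nabla\hat V(x)-\nabla\hat V(y)\|\le-w.$$

The half-space $\{v\mid\langle\nabla\hat V(x),v\rangle\le-w\}$ is closed and convex, so it contains $\mathscr K[F](x)$. Hence the Lipschitz function $\hat V\circ\mathbf x$ has derivative at most $-w$ at almost every time at which it exceeds $c$.

Suppose that $t>t_0$ and $\hat V(\mathbf x(t))>c$. Take the least $s\ge t_0$ such that $\hat V\circ\mathbf x>c$ on $(s,t]$. Integration gives

$$\hat V(\mathbf x(s))\ge\hat V(\mathbf x(t))+w(t-s)>c.$$

By continuity, $s=t_0$, and (10) follows. ∎

*Proof of claim 3.* Given $\varepsilon>0$, choose $c>0$ with $\hat V>c$ on the compact set $\hat{\mathcal R}\setminus B_\varepsilon(0)$, and take $w$ from Lemma 3. All $x_0$ near the origin satisfy $\hat V(x_0)\le c$, so by (10) the solutions from these points never leave $B_\varepsilon(0)$. This is stability. In particular, the solution from the origin, which exists by Lemma 2, is identically zero.

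For arbitrary $x_0\in\hat{\mathcal R}$, every maximal solution is complete, and (10) gives

$$\|\mathbf x(t)\|<\varepsilon\qquad\text{for all }t\ge t_0+\frac1w\max_{\hat{\mathcal R}}\hat V. \tag{11}$$

This is convergence, and the proof of Theorem 1 is complete. ∎

### D. Discussion

Table I sets the two proofs side by side. Lemma 2 is short because the polygons need only the single vector $F(y)$ and the boundary inequality (6). No semicontinuity of $\mathscr K[F]$ enters, and its values need not be compared with the tangent cone.

**Table I.** Ingredients of the two proofs of Theorem 1.

| Step | Proof in [3] | This paper |
|---|---|---|
| Comparison function | Level-set maxima, subsequence argument, monotone envelope, integral smoothing, odd extension | Formula (5) |
| Existence | Upper semicontinuity of $\mathscr K[F]$, transfer of the CBF inequality, tangent cone formula, viability theorem (quoted) | Polygons with estimate (8), proved in full |
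| Equilibrium, stability, convergence | Three separate arguments, the last by Barbalat's lemma (quoted) | Estimate (10) |

**Remark 1.** The assumptions of [3] that $f$ is Lipschitz, that $f(0,0)=0$, and that $0\in\operatorname{int}\mathcal U$ were not used. The time in (11) does not depend on the initial state, the solution, or the selection, so convergence is uniform in all three.

**Remark 2.** Lemmas 2 and 3 use the feedback only through (6) and (7). Claims 2 and 3 therefore hold for every extended class $\mathcal K$ function with which $\kappa$ satisfies (4b), such as a linear one certified by the sum-of-squares synthesis of [3]. They also hold for suboptimal feedback, provided that each applied input is feasible for (4) and has nonpositive cost.

## IV. Conclusion

This paper proves the feasibility and stability theorem for infinitesimal-horizon MPC under its original hypotheses and for arbitrary selections of minimizers. An explicit comparison function makes the terminal feedback feasible, which yields two pointwise inequalities for the optimal feedback. The first keeps Euler polygons close to the safe set and so produces complete Krasovskii solutions. The second drives every such solution to the origin.

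## References

[1] L. Grüne and J. Pannek, *Nonlinear Model Predictive Control: Theory and Algorithms*, 2nd ed. Springer, 2017.

[2] H. Chen and F. Allgöwer, "A quasi-infinite horizon nonlinear model predictive control scheme with guaranteed stability," *Automatica*, vol. 34, no. 10, pp. 1205–1217, 1998.

[3] J. Olucak, A. C. B. de Oliveira, and T. Cunis, "Safe-by-design: Approximate nonlinear model predictive control with real time feasibility," arXiv:2509.22422, 2025. Numbering refers to the version that uses Krasovskii solutions.

[4] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, vol. 62, no. 8, pp. 3861–3876, 2017.

[5] R. Konda, A. D. Ames, and S. Coogan, "Characterizing safety: Minimal control barrier functions from scalar comparison systems," arXiv:1908.09323, 2019.

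[6] P. Mestres and J. Cortés, "Converse theorems for certificates of safety and stability," arXiv:2406.14823, 2024.

[7] J.-P. Aubin and A. Cellina, *Differential Inclusions: Set-Valued Maps and Viability Theory*. Springer, 1984.

[8] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[9] J. Olucak and T. Cunis, "Input-to-state stable approximate nonlinear model predictive control with realtime feasibility," arXiv:2607.28353, 2026.

[10] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. Springer, 1988.

[11] F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, and P. R. Wolenski, *Nonsmooth Analysis and Control Theory*. Springer, 1998.

[12] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[13] J. Cortés, "Discontinuous dynamical systems: A tutorial on solutions, nonsmooth analysis, and stability," *IEEE Control Syst. Mag.*, vol. 28, no. 3, pp. 36–73, 2008.
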